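# Incentive-Aware Learning without Discounting: A Sharp Threshold for Pricing in Contextual Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that learn reserve prices from a strategic buyer's own behavior assume that he discounts the future, because sublinear regret is held to be impossible otherwise. We show that in the standard contextual model with market noise, this impossibility holds only above a sharp threshold. For one buyer with private preferences and a private discount factor $\gamma\in[0,1]$, the minimax regret over $T$ periods is $\rho^\star T+o(T)$, and we determine $\rho^\star$ through an ordinary differential equation. Below the threshold, one policy has regret $O(d\log T)$ for all $\gamma\in[0,1]$ simultaneously, where $d$ is the dimension of the context. Above it, every policy has linear regret. Under uniform noise, sublinear regret is possible exactly when the demand intercept is known to within the factor $e^{\pi/4}/\sqrt2\approx1.55$. For several non-collusive buyers with arbitrary discount factors, we give a sufficient condition for regret $O(d\log^2T)$.

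## 1. Introduction

An ad exchange meets the same advertisers millions of times and would like to learn from their bids how to price each impression. An advertiser who understands this can pretend to have low demand. The usual defense is to delay the use of his bids until he no longer cares about their effect. That defense weakens as he becomes more patient, and the exchange does not know how patient he is. This paper asks: *when can a seller learn to price without any assumption on the buyer's patience?*

We study the model of Golrezaei, Javanmard and Mirrokni (2020). A valuation is a linear function of an observed context plus noise of known distribution, and the benchmark knows the preferences and posts monopoly reserves. The regret bound of their CORP policy contains the term $d\log^2T/\log^2(1/\gamma)$, which diverges as $\gamma\to1$. Like the rest of the literature, they justify discounting by the linear lower bound of Amin, Rostamizadeh and Syed (2013). However, the instances behind that bound have no noise.

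Noise changes the problem. Under noise the monopoly price wastes surplus, and a patient buyer can be offered a volume deal that recovers some of it. The recovered surplus can pay the information rent that his patience earns him. Learning is possible exactly when it is large enough. Our results are as follows.

- **Logarithmic regret for every discount factor.** A differential equation classifies each one-buyer market as subcritical, critical or supercritical. In a subcritical market, our Spot-or-Deal (SORD) policy has regret $O(d\log T)$ uniformly in $\gamma\in[0,1]$ (Theorem 2). This is the order known for non-strategic buyers. SORD uses only bounded reserves, suspension of sales and auction outcomes. It knows neither $\gamma$ nor $T$, and it allows arbitrary context sequences.

- **The exact minimax rate.** In every one-buyer market the minimax regret is $\rho^\star T+o(T)$, and $\rho^\star>0$ precisely in supercritical markets (Proposition 1 and Theorem 3). For uniform noise we obtain $\rho^\star$ in closed form (Theorem 1).

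- **Several buyers.** In lazy second-price auctions with $N$ heterogeneous, non-collusive buyers, regret $O(d\log^2T)$ is attainable for all discount factors under an explicit condition (Theorem 4). We do not claim that this condition is sharp.

One policy must serve myopic buyers, perfectly patient buyers and everyone in between. Myopic buyers must eventually face the monopoly price, and a patient buyer can imitate any of them. SORD therefore runs two learning rules and lets the buyer select one. In both, the regret inequality of an online gradient method bounds the gain from manipulation.

Section 2 reviews related work and Section 3 gives the model. Section 4 describes the threshold, Section 5 presents SORD, Section 6 treats several buyers, and Section 7 concludes. Proofs are in the appendices.

## 2. Related Work

*Pricing with impatient strategic buyers.* Amin et al. (2013) introduced the problem and proved the lower bound $\frac1{12}\sum_{t\le T}\gamma^{t-1}$. For a fixed valuation, the upper bounds were improved by Drutsa (2017), Haghtalab et al. (2022) and Zuo (2026). The last of these matches the order of the lower bound using menus. Contextual versions appear in Amin et al. (2014), Golrezaei et al. (2019, 2020) and Deng et al. (2020). None of these guarantees is sublinear at $\gamma=1$.

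*Pricing with patient buyers.* Kanoria and Nazerzadeh (2021) price each buyer using data from other buyers with the same value distribution. Liu et al. (2018) treat large markets in which each buyer appears rarely. Neither approach applies to a buyer with his own preferences who is present in every period. Balseiro, Kim and Russo (2021) show that dynamics do not reduce minimax regret when the value distribution is arbitrary. The rate is then that of the static problem, solved by Bergemann and Schlag (2008). We show that this conclusion can fail for a location family, and we determine when sublinear regret becomes possible.

*Dynamic mechanism design.* With a known value distribution, linking periods can beat the static monopoly revenue (Jackson and Sonnenschein 2007, Mirrokni and Nazerzadeh 2017, Balseiro et al. 2018, Mirrokni et al. 2020). We borrow quotas, running balances and fees that depend on rival bids from this work. Our rent calculations follow Maskin and Riley (1984) and Courty and Li (2000). The closest paper is Agrawal et al. (2018), which serves buyers of unknown lookahead with one mechanism. There the value distribution, or its mean, is known, and the guarantees are constant-factor approximations.

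*Online learning.* For non-strategic buyers, logarithmic regret is due to Javanmard and Nazerzadeh (2019) and, for adversarial contexts, Xu and Wang (2021). Our updates are those of Zinkevich (2003) and Hazan et al. (2007), applied to residuals as in Kakade et al. (2011). Kumar et al. (2024) observed, for bidders, that gradient methods resist strategic exploitation.

## 3. Model

Until Section 6 a firm faces one buyer. In period $t$ an item with context $x_t\in\mathcal X$ arrives, where $\mathcal X$ lies in the unit ball of $\mathbb R^d$. The buyer's valuation is
$$v_t=\theta_t+z_t,\qquad \theta_t=\langle x_t,\beta\rangle .$$
The private vector $\beta$ belongs to a known compact convex set $\mathcal B$ of diameter $\Omega$. The contexts form an arbitrary random sequence, independent of the noise, whose law the buyer knows. Deterministic sequences are allowed.

The possible values of $\langle x,\beta\rangle$, which we call *types*, form an interval $I=[\theta_L,\theta_H]$ of length $|I|>0$. We assume that some $x^\circ\in\mathcal X$ attains all of them as $\beta$ varies. For the unit ball of contexts and $\|\beta\|\le B_p$, this holds with $I=[-B_p,B_p]$.

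The $z_t$ are i.i.d. with known distribution $F$. Write $S=1-F$.

**Assumption 1.** $F$ is supported on $[-B_n,B_n]$ and has a positive, continuously differentiable density $f$ there. The function $S$ is log-concave, and $\theta_L>-B_n$.

Examples are uniform noise and truncated normal, logistic and exponential noise. The last condition says that every type sometimes wants the item. Let $f_{\min},f_{\max}$ be the extreme values of $f$ on its support, and let $B=\max(|\theta_L|,|\theta_H|)+B_n$. Throughout, $C$ denotes a constant that depends only on $F$, $I$ and $\Omega$ and may change from line to line.

### 3.1. Auctions and utility-maximizing buyers

The firm commits to a policy. In period $t$ she announces a reserve $r_t\in[0,\infty]$, which may depend on $x_t$, on past contexts and bids, and on her own randomness. The buyer then bids $b_t\in\mathbb R$. If $b_t\ge r_t$, he receives the item ($q_t=1$) and pays $r_t$. Otherwise $q_t=0$. His utility is $U_t=q_t(v_t-r_t)$.

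The buyer has a discount factor $\gamma\in[0,1]$ and a horizon $\bar T\le\infty$, finite if $\gamma=1$. Both are private. At every history he maximizes the expectation of $\sum_{s=t}^{\bar T}\gamma^{s-t}U_s$. He may shade or overbid. We consider policies to which a best response exists.

### 3.2. Benchmark and regret

Let $\zeta(q)=S^{-1}(q)\in[-B_n,B_n]$ for $q\in[0,1]$. The price $\theta+\zeta(q)$ sells to a myopic buyer of type $\theta$ with probability $q$. The resulting welfare, revenue and consumer surplus are
$$W(\theta,q)=\theta q+\int_0^q\zeta,\qquad \Pi(\theta,q)=q\,(\theta+\zeta(q)),\qquad \mathrm{CS}(q)=W-\Pi=\mathbb E(z-\zeta(q))_+ .$$
No allocation rule with sale probability $q$ has welfare above $W(\theta,q)$.

Log-concavity makes $\mathrm{CS}'(q)=q/f(\zeta(q))$ nondecreasing. Hence $\mathrm{CS}$ is convex, and both $W$ and $\Pi$ are $1/f_{\max}$-strongly concave in $q$.

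Let $R(\theta)=\max_q\Pi(\theta,q)$, attained at $q^\star(\theta)>0$ with monopoly price $p^\star(\theta)=\theta+\zeta(q^\star(\theta))$. Then $R'=q^\star$ and $p^\star\ge R(\theta_L)>0$ on $I$. The regret of a policy $\pi$ is
$$\mathrm{Reg}^\pi(T)=\sup\ \mathbb E\sum_{t=1}^T\big(R(\theta_t)-r_tq_t\big).$$
The supremum runs over $\beta$, the law of the contexts, **all $\gamma\in[0,1]$**, all $\bar T\ge T$ and all best responses.

## 4. The Threshold

The threshold compares the rent the firm can afford with the rent a patient buyer can secure.

**The affordable rent.** If patient types earn a rent $u(\theta)$ per period, type $\theta$ buys with probability $u'(\theta)$ and pays at most $W(\theta,u')-u$. Setting this payment equal to $R(\theta)$ and differentiating suggests the equation
$$\frac{d\theta}{dq}=\frac{\theta+\zeta(q)}{q^\star(\theta)}. \tag{1}$$

Start (1) at $\theta_H$ and its efficient quantity $S(-\theta_H)$. Decrease $q$ until $\theta=\theta_L$ or $q=0$, and let $\theta_1$ be the final value of $\theta$. Along the solution, $\theta+\zeta(q)$ starts nonnegative and has negative $q$-derivative wherever it vanishes. It is therefore positive after the start.

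We can thus invert the solution to obtain an increasing function $Q$ on $[\theta_1,\theta_H]$. Set $Q=0$ on $[\theta_L,\theta_1)$. Define
$$\bar u(\theta)=W(\theta,Q(\theta))-R(\theta)\quad\text{for }\theta\ge\theta_1,\qquad \bar u(\theta)=\bar u(\theta_1)\quad\text{for }\theta<\theta_1 .$$
By (1), $\bar u'=Q$, so $\bar u$ is convex. Also, $W(\theta,\cdot)$ is strictly increasing on $[0,Q(\theta)]$.

**The imitation rent.** To lose at most $\rho\ge0$ per period on a myopic type $\theta$, the firm must sell to him with probability at least
$$h_\rho(\theta)=\min\{q\in[0,1]:\ \Pi(\theta,q)\ge R(\theta)-\rho\}.$$
By imitating myopic types, a patient type $\theta$ then secures
$$M_\rho(\theta)=\max_{\theta'\in I}\big\{\mathrm{CS}(h_\rho(\theta'))+(\theta-\theta')h_\rho(\theta')\big\}.$$

**Definition 1.** Let
$$\rho^\star=\min\{\rho\ge0:\ M_\rho\le\bar u+\rho\text{ on }I\}.$$
The market is *subcritical*, *critical* or *supercritical* according as $Q(\theta_L)$ is greater than, equal to or less than $q^\star(\theta_L)$.

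The minimum exists because $M_\rho$ is continuous in $\rho$ and $\rho=R(\theta_H)$ is feasible.

**Proposition 1 (Threshold).** *We have $\rho^\star=0$ if and only if the market is not supercritical. In a subcritical market, $M_0\le\bar u-\kappa$ for some $\kappa>0$, and $q^\star<1$ on $I$. The market is subcritical whenever $|I|$ is less than the deadweight loss $W(\theta_H,S(-\theta_H))-W(\theta_H,q^\star(\theta_H))$.*

**Theorem 1 (Uniform noise).** *Let the noise be uniform on $[-\frac12,\frac12]$ and let $\theta_H\le\frac12$. Demand at price $p$ is then $(a-p)_+$, with intercept $a=\theta+\frac12\in[a_L,a_H]$. Let $s\in(0,\pi/2]$ solve*
$$e^{-s}(\cos s+\sin s)=\max\{a_L/a_H,\ e^{-\pi/2}\}.$$
*The market is subcritical if $s<\pi/4$, that is, if $a_H/a_L<e^{\pi/4}/\sqrt2$. For $s\ge\pi/4$,*
$$\rho^\star=e^{-2s}(1-\sin2s)\,R(\theta_H).$$

In the normalization $\|\beta\|\le B_p$ with uniform noise on $[-B_n,B_n]$, the threshold is $B_p\approx0.216\,B_n$. Even as $a_L\to0$, the rate is only $e^{-\pi}\approx4.3\%$ of the top type's revenue. The corresponding figure without noise is $1/e\approx36.8\%$ (Bergemann and Schlag 2008).

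## 5. SORD: A Spot-or-Deal Pricing Policy

SORD takes as input a target sale probability $h$ for impatient buyers and a rent $u$ for patient ones.

**Definition 2.** A *tariff with margin* $\varepsilon\in(0,\frac12)$ is a pair $(h,u)$ of functions on $I$ with the following properties.

- **(T1)** $h$ takes values in $[\varepsilon,1-\varepsilon]$, its difference quotients lie in $[\varepsilon,1/\varepsilon]$, and $\theta+\zeta(h(\theta))\ge0$.
- **(T2)** $u$ is convex, $g=u'$ is $1/\varepsilon$-Lipschitz with values in $[0,1]$, and $P(\theta):=W(\theta,g(\theta))-u(\theta)\ge0$.
- **(T3)** $u(\theta)\ge\mathrm{CS}(h(\theta'))+(\theta-\theta')h(\theta')+\varepsilon$ for all $\theta,\theta'\in I$.

These imply $\varepsilon\le u\le B$ and $0\le P<Bg$. In particular $g>0$. Proposition 2 in Appendix B constructs the tariffs we use.

The policy has three parameters: a block length $L=\lceil C\varepsilon^{-28}\rceil$, a screening length $H=L\lceil\log_24L\rceil$, and $c=(1+|I|)^2/\varepsilon+1/f_{\min}$. Fix any $\beta^\circ\in\mathcal B$ and write $\hat\theta_t=\langle x_t,\hat\beta_t\rangle$.

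> **SORD policy**
>
> **Screening.** Post the reserve $2B$ in periods $1,\dots,H$. If the buyer buys in all of them, use the deal track from then on. Otherwise use the spot track.
>
> **Spot track.** Start from $\hat\beta=\beta^\circ$ and $A=c^2\,\mathrm{Id}$. In each period post $r_t=\hat\theta_t+\zeta(h(\hat\theta_t))$. With $e_t=q_t-h(\hat\theta_t)$, set
> $$A_t=A_{t-1}+x_tx_t^{\mathsf T},\qquad \hat\beta_{t+1}=\mathrm{Proj}^{A_t}_{\mathcal B}\big(\hat\beta_t+c\,e_tA_t^{-1}x_t\big),$$
> where the projection is in the norm $\|y\|_{A_t}=(y^{\mathsf T}A_ty)^{1/2}$.
>
> **Deal track.** Split time into blocks of $L$ periods. Start each block from $\hat\beta=\beta^\circ$ and balance $D=0$. While $D_t\le L^{7/8}$, post $r_t=P(\hat\theta_t)/g(\hat\theta_t)$. With $e_t=q_t-g(\hat\theta_t)$, set
> $$\hat\beta_{t+1}=\mathrm{Proj}_{\mathcal B}\big(\hat\beta_t+L^{-1/2}e_tx_t\big),\qquad D_{t+1}=D_t+\big(\hat\theta_t+\zeta(g(\hat\theta_t))-r_t\big)e_t .$$
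> Once $D_t>L^{7/8}$, suspend sales until the block ends.

The deal track charges an average price for a target volume. Its balance records what the buyer gains by missing that volume. The spot track reacts quickly enough that even a perfectly patient buyer earns little more than the imitation rent there.

Screening removes the intermediate levels of patience. A buyer who passes it is patient on the scale of a block. A buyer who declines it has an effective horizon bounded by a constant, because otherwise he would have paid for the margin in (T3).

### 5.1. Regret bounds

**Theorem 2 (Regret bound: subcritical markets).** *Under Assumption 1, in a subcritical market there is a tariff for which SORD satisfies*
$$\mathrm{Reg}(T)\le C\,d\log(2T)\qquad\text{for all }T .$$
*The constant depends only on $F$, $I$ and $\Omega$.*

**Theorem 3 (Minimax regret).** *Under Assumption 1, every policy satisfies $\mathrm{Reg}^\pi(T)\ge\rho^\star T$ for every $T$. Conversely, there is an absolute constant $k$ such that, for every $\alpha\in(0,1)$, SORD with a suitable tariff satisfies*
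$$\mathrm{Reg}(T)\le(\rho^\star+\alpha)T+C\alpha^{-k}d\log(2T).$$
*Hence $\inf_\pi\mathrm{Reg}^\pi(T)/T\to\rho^\star$. Sublinear regret is possible if and only if $Q(\theta_L)\ge q^\star(\theta_L)$.*

The lower bound is proved in Appendix A and the upper bounds in Appendix B. The constants are large, and we have not tried to optimize them.

## 6. Several Buyers

Now let there be $N\ge2$ buyers with private $\beta_i\in\mathcal B$, private $\gamma_i\in[0,1]$ and independent noises. The common horizon $T$ is known, and bids are published after each period.

Let $m_{it}=\max(0,\max_{j\ne i}b_{jt})$. In the lazy second-price auction, the highest bidder $i$ wins if $b_{it}\ge r_{it}$ and pays $\max(r_{it},m_{it})$. As in CORP's exploration periods, the firm may instead make an exclusive offer to one buyer. The benchmark posts $p^\star(\theta_{it})$ to truthful buyers.

We call the buyers *non-collusive* if the following holds at every history. Each buyer submits the first bid of a plan that is within $\eta=B/(16NT^3)$ of optimal for some belief about his rivals. Under that belief, their current and future bids are independent of his own noise and do not respond to his bids. Beliefs need not be common or correct.

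For $\boldsymbol\theta\in I^N$, let $R_i(\boldsymbol\theta;r)$ be buyer $i$'s expected payment under reserve $r$ and truthful bidding. Let $F_i(y)=\prod_{j\ne i}F(y-\theta_j)$. Conditioning on the highest rival value gives the identity used in Golrezaei et al. (2020):
$$\partial_rR_i(\boldsymbol\theta;r)=F_i(r)\,\partial_r\big[rS(r-\theta_i)\big]. \tag{2}$$
With $p_L=p^\star(\theta_L)$, define
$$\kappa_N=\min_{i,\ \boldsymbol\theta\in I^N}\Big\{\int_0^{p_L}F_i(y)S(y-\theta_L)\,dy-\big[R_i(\boldsymbol\theta;p^\star(\theta_i))-R_i(\boldsymbol\theta;0)\big]\Big\}.$$

**Theorem 4 (Regret bound: several buyers).** *Suppose that Assumption 1 holds, $q^\star(\theta_H)<1$ and $\kappa_N>0$. Then some policy has regret $O(d\log^2T)$ against non-collusive buyers, uniformly over $(\gamma_1,\dots,\gamma_N)\in[0,1]^N$. The constant depends only on $F$, $I$, $\Omega$ and $N$.*

As $I$ shrinks to a point $\theta$ with $0<q^\star(\theta)<1$, identity (2) gives
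$$\kappa_N\to\int_0^{p^\star(\theta)}F(y-\theta)^{N-1}\,y f(y-\theta)\,dy>0 .$$
So for every $N$, the hypotheses hold on all sufficiently short intervals around such a type. Appendix F gives the policy and the proof.

## 7. Conclusion

Whether discounting is needed for learning depends on the size of the firm's uncertainty relative to the market noise. For one buyer we located the boundary exactly, obtained logarithmic regret below it, and found the minimax rate above it. We have not determined the order of the sublinear regret in critical markets, the sharp threshold for several buyers, or the effect of collusion.

---

## Appendix A. Regret Lower Bound

We prove a weighted statement. The case $\gamma=1$ is the lower bound of Theorem 3.

**Theorem 5.** *Fix a policy, $\bar T=T$, $\gamma\in(0,1]$ and $x_t\equiv x^\circ$. For each type $\theta\in I$, fix any best response of the myopic buyer (discount factor $0$) and any best response of the patient buyer (discount factor $\gamma$). Let $\rho$ be the supremum, over all these buyers, of*
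$$\frac{\mathbb E\sum_{t\le T}\gamma^{t-1}(R(\theta)-r_tq_t)}{\sum_{t\le T}\gamma^{t-1}}.$$
*Then $\rho\ge\rho^\star$.*

*Proof.* Below, "average" means the expected average with weights $\gamma^{t-1}$. Let $V(\theta)\ge0$ and $q(\theta)$ be the average utility and allocation of patient type $\theta$.

Each type observes $z_t$, so he can play any other type's strategy. Hence $V(\theta')\ge V(\theta)+(\theta'-\theta)q(\theta)$ for all $\theta,\theta'$. It follows that $V$ is convex, nondecreasing and Lipschitz, with $V'=q$ almost everywhere.

*Step 1: $V\ge M_\rho$.* Given $r_t$, myopic type $\theta'$ buys with probability $s_t=S(r_t-\theta')$. In expectation he pays at most $\Pi(\theta',s_t)$ and gains at least $\mathrm{CS}(s_t)$. Let $s$ be the average of $s_t$. Jensen's inequality gives $\Pi(\theta',s)\ge R(\theta')-\rho$, so $\rho\ge0$ and $s\ge h_\rho(\theta')$.

By imitating this buyer, patient type $\theta$ obtains
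$$V(\theta)\ge\mathrm{CS}(s)+(\theta-\theta')s .$$
The right side is convex in $s$ and vanishes at $s=0$. Since $V\ge0$, the inequality remains true with $h_\rho(\theta')$ in place of $s$.

*Step 2: $V\le\bar u+\rho$.* Average revenue is average welfare minus average utility. By concavity of $W$,
$$W(\theta,q(\theta))-V(\theta)\ge R(\theta)-\rho .$$
Put $Z=V-\bar u-\rho$. On $[\theta_1,\theta_H]$ this inequality reads
$$W(\theta,q(\theta))-W(\theta,Q(\theta))\ge Z(\theta). \tag{3}$$

Since $W(\theta,\cdot)$ increases on $[0,Q(\theta)]$, we have $q(\theta)>Q(\theta)$ wherever $Z(\theta)>0$. Thus $Z'=q-Q>0$ almost everywhere on that set. If $Z$ were positive somewhere, it would stay positive up to $\theta_H$. This contradicts (3), because $Q(\theta_H)$ maximizes $W(\theta_H,\cdot)$.

For $\theta<\theta_1$ we have $V(\theta)\le V(\theta_1)\le\bar u(\theta)+\rho$. The two steps give $M_\rho\le\bar u+\rho$ on $I$, so $\rho\ge\rho^\star$. ∎

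**Remark.** The bound holds for every committed dynamic mechanism that lets the buyer decline trade and payment in each period. Step 2 does not use the auction format. In Step 1, by Myerson (1981), a myopic buyer's outcome is that of a random posted price plus a nonnegative subsidy. Jensen's inequality then gives the same bounds on his payment and utility.

## Appendix B. Proof of Theorems 2 and 3

We write $\mathrm{poly}$ for a quantity bounded by $C\varepsilon^{-k}$, with $k$ an absolute constant. The expectation $\mathbb E_t$ is conditional on $x_t$ and on everything before period $t$. Let $\Delta_t=\theta_t-\hat\theta_t$.

A discounted sum is a convex combination of partial sums. So for bounded $X_t$,
$$\mathbb E\sum_{t\le n}X_t\le a\ \text{ for all }n\quad\Longrightarrow\quad\mathbb E\sum_t\gamma^{t-1}X_t\le a. \tag{4}$$

The proof rests on three propositions, proved in Appendices C–E.

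**Proposition 2 (Tariffs).**

*(a) A subcritical market has a tariff with some margin $\varepsilon$ such that $h=q^\star$ and $P\ge R+\varepsilon$.*

*(b) In any market, for all small $\alpha>0$, there is a tariff with margin $\alpha/C$ such that $P(\theta)$ and $\Pi(\theta,h(\theta))$ are both at least $R(\theta)-\rho^\star-C\alpha$.*

In the next two propositions we condition on the history through period $H$ and renumber later periods from $1$. The bounds hold for every $n\le\bar T-H$. Let $\Gamma=\sum_{t=1}^{\bar T-H}\gamma^{t-1}$.

**Proposition 3 (Spot track).**

*(a) Every strategy satisfies*
$$\mathbb E\sum_{t\le n}U_t\le\mathbb E\sum_{t\le n}u(\theta_t)-\frac{\varepsilon n}2+\frac{c\Omega^2}2 .$$

*(b) Every best response satisfies $\mathbb E_tq_t=S(r_t-\theta_t+\delta_t)$ for some $\delta_t$ with*
$$\mathbb E\sum_{t\le n}\big(\Delta_t^2+|\delta_t|\big)\le\mathrm{poly}\cdot\Gamma^2d\log(2n).$$

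**Proposition 4 (Deal track).**

*(a) There is a strategy with $\mathbb E\sum_{t\le n}U_t\ge\mathbb E\sum_{t\le n}u(\theta_t)-\varepsilon(n+L)/4$ for all $n$.*

*(b) If $\gamma^L\ge\frac12$, every best response satisfies $\mathbb E\sum_{t\le n}r_tq_t\ge\mathbb E\sum_{t\le n}P(\theta_t)-\varepsilon(n+L)/4$.*

**Only patient buyers enter the deal track.** Suppose that $\gamma^L<\frac12$. Then $1/(1-\gamma)\le2L$ and $\gamma^H\le1/(4L)$. Buying in period 1 yields total utility at most $-B+B\gamma^H/(1-\gamma)<0$, whereas never buying yields zero. So every buyer on the deal track has $\gamma^L\ge\frac12$.

**Only buyers with bounded $\Gamma$ enter the spot track.** Suppose that
$$\Gamma\ge H':=\max\{2H,\ L+(2c\Omega^2+28BH)/\varepsilon\}.$$
Then $\gamma\ge1-1/(2H)$, so $\gamma^H\ge\frac12$. By Propositions 3(a) and 4(a) and by (4), the value of the deal track exceeds that of the spot track by at least
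$$\varepsilon(\Gamma-L)/4-c\Omega^2/2\ge7BH .$$
Completing the screening costs at most $3BH<\frac12\cdot7BH$. The buyer therefore buys in every screening period. So every buyer on the spot track has $\Gamma<H'=\mathrm{poly}$.

**Regret.** Screening contributes at most $BH$. On the spot track, Proposition 3(b) gives
$$\mathbb E_tr_tq_t\ge r_tS(r_t-\theta_t)-Bf_{\max}|\delta_t|. \tag{5}$$

For Theorem 2, use the tariff of Proposition 2(a). By Proposition 4(b), the deal track has regret at most $\varepsilon L/4$. On the spot track $r_t=p^\star(\hat\theta_t)$. By (5) and Lemma 1(c) in Appendix G, the regret in period $t$ is at most $C(\Delta_t^2+|\delta_t|)$. Proposition 3(b) completes the proof.

For Theorem 3, use the tariff of Proposition 2(b). The deal track has regret at most $(\rho^\star+C\alpha)T+L$. On the spot track,
$$r_tS(r_t-\theta_t)\ge\Pi(\hat\theta_t,h(\hat\theta_t))-Bf_{\max}|\Delta_t|\ge R(\theta_t)-\rho^\star-C\alpha-C|\Delta_t| .$$
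Now apply (5), the inequality $|\Delta_t|\le\alpha+\Delta_t^2/\alpha$ and Proposition 3(b), and rescale $\alpha$. The last sentence of the theorem follows from Proposition 1. ∎

## Appendix C. Proof of Proposition 2

**Smoothing.** Let $u_0$ be convex with slopes in $[0,1]$. Suppose that $W(\theta,u_0')-u_0\ge\phi$ almost everywhere, where $\phi$ is 1-Lipschitz. For $Y$ uniform on $I$, put
$$\Theta=(1-\alpha)\theta+\alpha Y,\qquad\hat u(\theta)=\mathbb E\,u_0(\Theta).$$
Then $\hat u$ is convex, and $\hat u'=(1-\alpha)\mathbb E\,u_0'(\Theta)$ is $1/(\alpha|I|)$-Lipschitz with values in $[0,1]$. Since $W$ is Lipschitz, and concave in $q$,
$$W(\theta,\hat u')-\hat u\ge\mathbb E\big[W(\Theta,u_0'(\Theta))-u_0(\Theta)\big]-C\alpha\ge\phi(\theta)-C\alpha .$$
Subtracting $C\alpha$ from $\hat u$ gives a function $\tilde u$ with
$$\tilde u\ge u_0-C\alpha,\qquad W(\theta,\tilde u')-\tilde u\ge\phi. \tag{6}$$

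**(a)** In a subcritical market $\theta_1=\theta_L$. Apply (6) to $u_0=\bar u-\kappa/2$ and $\phi=R+\kappa/2$, with $\kappa$ from Proposition 1. For small $\alpha$ we get $\tilde u\ge M_0+\kappa/4$. By Lemma 1(b) and $0<q^\star<1$, the pair $(q^\star,\tilde u)$ has the required properties for small $\varepsilon$.

**(b)** Let $\rho=\rho^\star\le R(\theta_H)$. We make payments nonnegative, then create a margin, and finally adjust $h_\rho$.

*Nonnegative payments.* Let $\theta_2$ be the least $\theta\in[\theta_1,\theta_H]$ with $R(\theta)\ge\rho$. Then $R\le\rho$ to the left of $\theta_2$. This is clear on $[\theta_1,\theta_2)$. If $\theta_1>\theta_L$, then $Q(\theta_1)=0$, and so $0\le M_\rho(\theta_1)\le\bar u(\theta_1)+\rho=\rho-R(\theta_1)$.

Define $u_0=\bar u+\rho$ on $[\theta_2,\theta_H]$. To the left of $\theta_2$, let $u_0$ be the maximum of $M_\rho$ and the tangent to $\bar u+\rho$ at $\theta_2$. Then $u_0$ is convex with slopes in $[0,1]$, and $u_0\ge M_\rho$.

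To the right of $\theta_2$ we have $W(\theta,u_0')-u_0=R-\rho$. To the left, $u_0$ is a maximum of lines $\theta\mapsto W(\theta,q)-y$ with $y\ge0$. Indeed, $y=R(\theta_2)-\rho$ for the tangent, and $y=\Pi(\theta',h_\rho(\theta'))$ for the lines defining $M_\rho$. Where $u_0$ is differentiable, an active line has slope $u_0'$, so $W(\theta,u_0')-u_0\ge0$. Thus (6) applies with $\phi=(R-\rho)_+$.

*Margin.* Let $u_e(\theta)=\mathbb E(\theta+z)_+$ be the rent from free goods. It satisfies $u_e'=S(-\theta)$ and $W(\theta,u_e')=u_e$. All prices $\theta'+\zeta(h_\rho(\theta'))$ are at least $R(\theta_L)$. Therefore
$$M_\rho(\theta)\le\mathbb E(\theta+z-R(\theta_L))_+\le u_e(\theta)-c_0,\qquad c_0=\mathbb E\min\{(\theta_L+z)_+,R(\theta_L)\}>0 .$$
Set $u=(1-\lambda)\tilde u+\lambda u_e$. Then $u\ge M_\rho-C\alpha+\lambda c_0$. By concavity of $W$, the payment satisfies $P\ge(1-\lambda)(R-\rho)_+$.

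*Spot quantities.* Set $h(\theta)=(1-3\alpha)h_\rho(\theta)+\alpha+\alpha(\theta-\theta_L)/|I|$. By Lemma 1(a), (T1) holds with margin $\alpha/C$ for small $\alpha$. Since $|h-h_\rho|\le3\alpha$, replacing $h_\rho$ by $h$ changes $\Pi$ and the right side of (T3) by at most $C\alpha$. Taking $\lambda$ to be a large constant multiple of $\alpha$ completes the proof. ∎

## Appendix D. Proof of Proposition 3

Let $w_t^2=x_t^{\mathsf T}A_t^{-1}x_t\le c^{-2}$. Since $w_t^2=1-\det A_{t-1}/\det A_t$,
$$\sum_{t\le n}w_t^2\le\log\frac{\det A_n}{\det A_0}\le d\log(2n).$$
Projections are nonexpansive, so
$$\|\beta-\hat\beta_{t+1}\|_{A_t}^2\le\|\beta-\hat\beta_t\|_{A_{t-1}}^2+\Delta_t^2-2c\Delta_te_t+c^2w_t^2 .$$
Summing gives, on every path,
$$2c\sum_{t\le n}\Delta_te_t\le c^2\Omega^2+\sum_{t\le n}\Delta_t^2+c^2\sum_{t\le n}w_t^2. \tag{7}$$

**(a)** Write $\hat h=h(\hat\theta_t)$. Then $U_t=q_t\Delta_t+q_t(z_t-\zeta(\hat h))$. By (T3),
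$$\mathbb E_tU_t\le\Delta_t\mathbb E_te_t+\Delta_t\hat h+\mathrm{CS}(\hat h)\le\Delta_t\mathbb E_te_t+u(\theta_t)-\varepsilon .$$
By (7), $\sum_{t\le n}\Delta_te_t\le c\Omega^2/2+n(|I|^2+1)/(2c)\le c\Omega^2/2+\varepsilon n/2$. Summing proves (a).

**(b)** We first bound the effect of one decision on later prices. Consider two runs with the same contexts whose allocations differ only in period $t$. Let $\xi_s$ be the difference of their estimates $\hat\beta_s$. Then $\|\xi_{t+1}\|_{A_t}\le cw_t$.

For $s>t$, the residuals differ by $-k_s\langle x_s,\xi_s\rangle$ for some $k_s\in[\varepsilon,1/\varepsilon]$. Hence
$$\|\xi_{s+1}\|_{A_s}^2\le\|\xi_s\|_{A_{s-1}}^2+\big(1-2ck_s+c^2k_s^2w_s^2\big)\langle x_s,\xi_s\rangle^2\le\|\xi_s\|_{A_{s-1}}^2 ,$$
because $c^2k_s^2w_s^2\le k_s^2\le ck_s$ and $ck_s\ge1$. As $A_s\preceq2A_{s-1}$, we obtain $|\langle x_s,\xi_s\rangle|\le\sqrt2\,c\,w_tw_s$. The two reserves in period $s$ therefore differ by at most $\mathrm{poly}\cdot w_tw_s$.

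Let $V_t(j)$ be the buyer's optimal continuation value after $q_t=j$. It does not depend on $z_t$. Apart from ties of probability zero, he buys exactly when
$$v_t-r_t>\delta_t:=\gamma\,(V_t(0)-V_t(1)).$$
Any plan of future purchases is feasible after either decision. Thus
$$|\delta_t|\le\mathrm{poly}\cdot\mathbb E_t\sum_{s>t}\gamma^{s-t}w_tw_s .$$
Use $w_tw_s\le(w_t^2+w_s^2)/2$ for $s\le n$ and $w_tw_s\le1$ for $s>n$. This gives
$$\mathbb E\sum_{t\le n}|\delta_t|\le\mathrm{poly}\cdot\big(\Gamma d\log(2n)+\Gamma^2\big). \tag{8}$$

Finally, $\mathbb E_te_t=S(\zeta(\hat h)-\Delta_t+\delta_t)-\hat h$. Since $\hat h\in[\varepsilon,1-\varepsilon]$,
$$\Delta_t\mathbb E_te_t\ge|\Delta_t|\min\{\varepsilon,f_{\min}|\Delta_t|\}-C|\delta_t|\ge\Delta_t^2/c-C|\delta_t|. \tag{9}$$
Substituting (9) into (7) yields
$$\mathbb E\sum_{t\le n}\Delta_t^2\le c^2\Omega^2+c^2d\log(2n)+Cc\,\mathbb E\sum_{t\le n}|\delta_t| .$$
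Together with (8), this proves (b). ∎

## Appendix E. Proof of Proposition 4

Fix a block, possibly cut short by the horizon, and condition on the history at its start. Call a period *active* if sales have not been suspended. In active periods write
$$\hat g=g(\hat\theta_t),\qquad a_t=|g(\theta_t)-\hat g|,\qquad\bar q_t=\mathbb E_tq_t .$$
In suspended periods set $a_t=e_t=0$ and keep $D_t$ fixed.

Since $dP=(\theta+\zeta(g))\,dg$, in active periods we have $|P(\theta_t)-P(\hat\theta_t)|\le Ba_t$. The increments of $D_t$ are at most $2B$ in absolute value. Expanding $\|\beta-\hat\beta_{t+1}\|^2$ and summing gives, for every $n\le L$,
$$\sum_{t\le n}\Delta_te_t\le\tfrac12(\Omega^2+1)\sqrt L. \tag{10}$$

**A good strategy.** Let the buyer buy in an active period exactly when $z_t\ge\zeta(g(\theta_t))$. Then $\mathbb E_te_t=g(\theta_t)-\hat g$, so $\Delta_t\mathbb E_te_t\ge\varepsilon a_t^2$. By (10) and Cauchy–Schwarz,
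$$\mathbb E\sum_ta_t\le C\varepsilon^{-1/2}L^{3/4}.$$

The balance is a martingale with bounded increments plus a drift of at most $2Ba_t$ per period. Doob's inequality gives $\mathbb E\max_tD_t\le C\varepsilon^{-1/2}L^{3/4}$. So sales are suspended with probability at most $C\varepsilon^{-1/2}L^{-1/8}$.

In an active period,
$$\mathbb E_tU_t=u(\theta_t)+P(\theta_t)-r_tg(\theta_t)\ge u(\theta_t)-2Ba_t .$$
A suspended period falls short of $u(\theta_t)$ by at most $B$. With $\Lambda=C\varepsilon^{-1/2}L^{7/8}$, this strategy therefore satisfies
$$\mathbb E\sum_{t\le n}U_t\ge\mathbb E\sum_{t\le n}u(\theta_t)-\Lambda\qquad(n\le L). \tag{11}$$

**An upper bound for every strategy.** In an active period, the definitions of $r_t$ and $D_t$ give the identity
$$U_t=\Delta_te_t+(D_{t+1}-D_t)+\big[u(\hat\theta_t)+\hat g\Delta_t\big]+\big[q_t(z_t-\zeta(\hat g))-\mathrm{CS}(\hat g)\big].$$
Define the buyer's loss in an active period as
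$$\ell_t=\big[u(\theta_t)-u(\hat\theta_t)-\hat g\Delta_t\big]+\big[\mathrm{CS}(\hat g)-\mathbb E_t\,q_t(z_t-\zeta(\hat g))\big].$$
In a suspended period, define $\ell_t=u(\theta_t)\ge\varepsilon$. The balance never exceeds $L^{7/8}+2B$. So by (10), after enlarging the constant in $\Lambda$,
$$\mathbb E\sum_{t\le n}U_t\le\mathbb E\sum_{t\le n}\big(u(\theta_t)-\ell_t\big)+\Lambda\qquad(n\le L). \tag{12}$$

**The loss controls revenue.** The first bracket in $\ell_t$ is at least $\varepsilon a_t^2/2$, because $g$ is monotone and $1/\varepsilon$-Lipschitz.

For the second bracket, note that $\mathbb E_t\,q_t(z_t-\zeta(\hat g))\le\int_0^{\bar q_t}(\zeta(y)-\zeta(\hat g))\,dy$. This integral is strongly concave in $\bar q_t$ and has its maximum $\mathrm{CS}(\hat g)$ at $\hat g$. So the second bracket is at least $(\bar q_t-\hat g)^2/(2f_{\max})$.

The expected revenue of an active period is $r_t\bar q_t\ge P(\theta_t)-Ba_t-B|\bar q_t-\hat g|$. In a suspended period $P\le B$ and $\ell_t\ge\varepsilon$. In both cases,
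$$\mathbb E_tr_tq_t\ge P(\theta_t)-C\sqrt{\ell_t/\varepsilon}. \tag{13}$$

**Best responses.** Play in one block does not affect later blocks, so a best response maximizes the discounted utility of each block. Comparing (11) and (12) through (4) gives $\mathbb E\sum_t\gamma^{t-1}\ell_t\le2\Lambda$. If $\gamma^L\ge\frac12$, then $\mathbb E\sum_t\ell_t\le4\Lambda$.

By (13) and Cauchy–Schwarz, the expected revenue of any initial part of the block falls short of $\mathbb E\sum P(\theta_t)$ by at most $C\varepsilon^{-3/4}L^{15/16}$. For $L\ge C\varepsilon^{-28}$, both this quantity and $\Lambda$ are at most $\varepsilon L/4$. The first $n$ periods of the track meet at most $n/L+1$ blocks. Summing over them proves (a) and (b). ∎

## Appendix F. Proof of Theorem 4

Constants may now depend on $N$. We may assume that $T$ exceeds any fixed constant. Define
$$\varphi(m)=\int_m^{\max(m,p_L)}S(y-\theta_L)\,dy\le B,\qquad J=\Big\lceil\frac{3B}{\varphi(0)}\Big\rceil,\qquad K=N(J+1)+\Big\lceil\frac{(J+1)B}{\kappa_N}\Big\rceil .$$
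The constants $H_0,H_1$ and the delay $\tau$ are chosen below.

**The policy.**

1. In period $i\le N$, buyer $i$ receives an exclusive offer at price $(2H_0+2)B$. He becomes a *member* if he buys.
2. Later periods form cycles of length $K$, in which each buyer is assigned $J+1$ slots of his own. A member receives exclusive offers at price zero in $J$ of his slots. In the remaining slot he receives an exclusive offer priced at his unpaid fees, which total at most $KB$. If he bids less than $KB$ there, he *defaults*: he loses his slots and faces infinite reserves from then on.
3. Every other period is *ordinary* and runs the lazy auction. A member who has not defaulted has reserve zero and accrues the fee $\varphi(m_{it})$.
4. A non-member's reserve comes from the spot track with $h=q^\star$, using $\mathbb 1\{b_{it}\ge r_{it}\}$ in place of $q_t$. He has $\tau$ separate copies of that track, and copy $t\bmod\tau$ is used in period $t$. His reserves are at least $p_L$, by Lemma 1(b).
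5. After the bids of an ordinary period are in, with probability $1/T$ the auction is replaced by an exclusive offer. It goes to a uniformly random buyer at a price uniform on $[0,2B]$. Fees and updates proceed regardless.

**The value of membership.** Fix buyer $i$ and his belief. Let $X_t$ be zero in his rivals' exclusive periods and $(v_{it}-\max(m_{it},p_L))_+$ otherwise. Under his belief, his actions do not affect $X_t$. Step 5 changes the bounds below by at most $B/T$ per period.

A non-member earns at most $X_t$. Consider instead a member who never defaults and otherwise bids truthfully. Counting fees when they accrue, his expected utility is at least:

- $\mathbb EX_t$ in an ordinary period, because $S(y-\theta_{it})\ge S(y-\theta_L)$;
- $\mathbb EX_t+\varphi(0)$ in each of his free slots;
- $\mathbb EX_t-2B$ in his billing slot.

Starting after admission or at any billing slot, his expected utility over the next $n$ periods is therefore at least $\mathbb E\sum X_t+Bn/K-C$. Here $C$ does not depend on $H_0$. By (4), his discounted utility exceeds the discounted sum of the $X_t$ by at least $B\Gamma/K-C$, where $\Gamma$ is his remaining sum of discount weights.

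**Who joins.** Defaulting yields at most $2B$. So there is an integer constant $H_0$ such that a member does not default while $\Gamma\ge H_0$.

If $1/(1-\gamma_i)\le2H_0$, joining yields at most $-2B$. Members therefore have $\gamma_i>1-1/(2H_0)$. Consequently they do not default before the last $2H_0$ periods.

Conversely, joining beats refusing by more than $\eta$ when $\Gamma$, measured from period $N+1$, is at least a suitable constant $H_1$. For $T\ge N+2H_1$, non-members therefore have $\gamma_i\le1-1/(2H_1)$.

**Bids are nearly truthful.** In an ordinary period, a bid with $|(b_{it})_+-(v_{it})_+|\ge B/T$ loses at least $B/(4NT^3)=4\eta$ through step 5. A member's bid in such a period does not affect his future.

A non-member's bids from period $t$ on do not affect his reserves before period $t+\tau$. They can thus gain at most $\gamma_i^\tau BT$ over truthful bidding. This is at most $\eta$ for $\tau=\lceil2H_1\log(16NT^4)\rceil$. Hence $|(b_{it})_+-(v_{it})_+|<B/T$ for all buyers in all ordinary periods.

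The noise densities are bounded. So expected payments, fees and update indicators are within $C/T$ of their values under truthful bidding.

**Regret.** For a non-member, (7) and (9) hold with an error $C/T$ in place of $|\delta_t|$. They give $\mathbb E\sum_t\Delta_{it}^2\le Cd\log T$ for each copy. The function $rS(r-\theta_{it})$ is unimodal and $F_i\le1$. By (2) and Lemma 1(c), his expected payment in an ordinary period therefore falls short of the benchmark by at most $C\Delta_{it}^2+C/T$. The total is at most $C\tau d\log T$.

For a member, expected payment plus fee exceeds his benchmark payment by at least $\kappa_N-C/T$ in each ordinary period. A cycle has at least $K-N(J+1)$ ordinary periods. By the choice of $K$, this excess covers the benchmark revenue, at most $(J+1)B$, lost in his exclusive periods.

Admission, unpaid fees, an incomplete cycle and the last $2H_0$ periods cost a constant. The regret is thus $O(d\log^2T)$. ∎

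## Appendix G. Technical Lemmas and Proofs for Section 4

**Lemma 1.**

*(a) $h_\rho$ is nondecreasing and $f_{\max}$-Lipschitz in $\theta$. It is continuous and nonincreasing in $\rho$.*

*(b) Where $q^\star<1$, we have $1/C\le(q^\star)'\le f(\zeta(q^\star))$. Consequently $p^\star$ is nondecreasing and 1-Lipschitz, and $(\mathrm{CS}\circ q^\star)'\le q^\star$ almost everywhere.*

*(c) If $q^\star<1$ on $I$, then $R(\theta)-p^\star(\theta')S(p^\star(\theta')-\theta)\le C(\theta-\theta')^2$ for all $\theta,\theta'\in I$.*

*Proof.* Where $q^\star<1$, the first-order condition is $\theta+\zeta(q^\star)=\mathrm{CS}'(q^\star)$. Differentiating gives
$$(q^\star)'=\big[1/f(\zeta(q^\star))+\mathrm{CS}''(q^\star)\big]^{-1}.$$
Since $\mathrm{CS}''$ is bounded and nonnegative, (b) follows. So does the claim about $h_0=q^\star$ in (a).

The value $h_\rho(\theta)$ is the inverse of the strictly increasing function $\Pi(\theta,\cdot)$ on $[0,q^\star]$, evaluated at $(R-\rho)_+$. It is therefore jointly continuous and nonincreasing in $\rho$. For $\rho>0$ and $h_\rho>0$, implicit differentiation gives $h_\rho'=(q^\star-h_\rho)/\partial_q\Pi(\theta,h_\rho)$. By strong concavity this lies in $[0,f_{\max}]$, which proves (a).

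In (c), $p^\star(\theta)-\theta$ stays in a compact subset of $(-B_n,B_n)$. So $pS(p-\theta)$ has a bounded second derivative in a fixed neighborhood of its stationary point $p^\star(\theta)$. Taylor's theorem and (b) handle small $|\theta-\theta'|$, and boundedness handles the rest. ∎

**Lemma 2.** *Suppose that $(\mathrm{CS}\circ h_\rho)'\le h_\rho\le Q$ almost everywhere and that $\mathrm{CS}\circ h_\rho\le\bar u+b$ on $I$. Then $M_\rho\le\bar u+b$.*

*Proof.* Consider the term indexed by $\theta'$ in $M_\rho(\theta)$. If $\theta'\le\theta$, it is at most $\bar u(\theta')+b+(\theta-\theta')Q(\theta')\le\bar u(\theta)+b$, by convexity of $\bar u$. If $\theta'>\theta$, then
$$\mathrm{CS}(h_\rho(\theta'))-\mathrm{CS}(h_\rho(\theta))\le(\theta'-\theta)h_\rho(\theta').$$
The term is then at most $\mathrm{CS}(h_\rho(\theta))\le\bar u(\theta)+b$. ∎

**Proof of Proposition 1.** Let $\Psi=\bar u-\mathrm{CS}\circ q^\star$. On $[\theta_1,\theta_H]$ we have $\Psi=W(\theta,Q)-W(\theta,q^\star)$, which has the sign of $Q-q^\star$. Where $\Psi<0$, we have $|\Psi|\ge R(\theta_L)(q^\star-Q)$, because $\partial_qW\ge p^\star$ below $q^\star$. Lemma 1(b) now gives, almost everywhere on this interval,
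$$1\ge\Psi'\ge Q-q^\star\ge\min(\Psi,0)/R(\theta_L). \tag{14}$$

Suppose that $\rho^\star=0$. Then $\Psi\ge\bar u-M_0\ge0$, so $Q(\theta_1)\ge q^\star(\theta_1)>0$. This forces $\theta_1=\theta_L$, and the market is not supercritical.

Conversely, suppose that $Q(\theta_L)\ge q^\star(\theta_L)$. Then $\theta_1=\theta_L$ and $\kappa:=\Psi(\theta_L)\ge0$. By (14) and Gronwall's inequality, $\Psi\ge0$ on $I$. Hence $Q\ge q^\star$ and $\Psi\ge\kappa$. Lemma 2 gives $M_0\le\bar u-\kappa$, so $\rho^\star=0$. In a subcritical market $\kappa>0$, and therefore $q^\star<Q\le1$ on $I$.

Finally, $\Psi(\theta_H)$ is the deadweight loss in the statement. If it exceeds $|I|$, then (14) gives $\Psi(\theta_1)>0$. Thus $Q(\theta_1)>q^\star(\theta_1)$, so $\theta_1=\theta_L$ and the market is subcritical. ∎

**Proof of Theorem 1.** Here
$$\theta+\zeta(q)=a-q,\qquad q^\star=a/2,\qquad R=a^2/4,\qquad \mathrm{CS}(q)=q^2/2,\qquad h_\rho=(a/2-\sqrt\rho)_+ .$$
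Equation (1) becomes $da/dq=2(a-q)/a$, started at $a=q=a_H$. Its solution is the spiral
$$a=a_He^{-\sigma}(\cos\sigma+\sin\sigma),\qquad q=a_He^{-\sigma}\cos\sigma,$$
which stops at $\sigma=s$. At that point
$$q^\star-Q=\tfrac12a_He^{-s}(\sin s-\cos s).$$
This is negative exactly when $s<\pi/4$, which proves the first claim.

For $s\ge\pi/4$, put $\rho=(q^\star(\theta_1)-Q(\theta_1))^2=e^{-2s}(1-\sin2s)R(\theta_H)$. Then $h_\rho=Q$ and $\mathrm{CS}\circ h_\rho=\bar u+\rho$ on $[\theta_L,\theta_1]$.

To the right of $\theta_1$ we have $Q'=a/(2(a-Q))\ge\frac12\ge h_\rho'$, so $Q\ge h_\rho$. Also $(\mathrm{CS}\circ h_\rho)'\le h_\rho\le\bar u'$, so $\mathrm{CS}\circ h_\rho\le\bar u+\rho$ on $I$. Lemma 2 gives $\rho^\star\le\rho$.

For $0\le\rho'<\rho$,
$$M_{\rho'}(\theta_1)\ge\mathrm{CS}(h_\rho(\theta_1))=\bar u(\theta_1)+\rho>\bar u(\theta_1)+\rho' .$$
Hence $\rho^\star=\rho$. ∎
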